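# Exact and Stable Thrust Convexification for Minimum-Landing-Error Guidance over Terrain of Bounded Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lander that cannot reach its target should touch down as near to it as possible. Blackmore, Açıkmeşe, and Scharf treated this problem by relaxing the nonconvex lower bound on thrust. They proved that their relaxed optimum is valid if it meets the glide-slope cone at no more than one intermediate instant. This paper removes that hypothesis and extends the result to suboptimal trajectories. The lander is a point mass with fuel depletion and no pointing or speed limit. It flies above any Lipschitz floor, convex or not, in any continuously differentiable, Lipschitz force field.

First, every feasible relaxed trajectory can be replaced by one that obeys the nonconvex bound and has the same landing point, flight time, and fuel use. In uniform gravity the replacement is explicit. Second, with free flight time and under any one of three conditions on the data, every local minimizer of fuel already obeys the bound, and a relaxed trajectory within $\varepsilon$ of the minimum fuel violates it by $O(\sqrt\varepsilon)$ in $L^1$. The original glide-slope problem always meets one of these conditions, and the exponent is sharp. Finally, in uniform gravity and under an explicit bound on fuel fraction and throttle ratio, all relaxed fuel minimizers are valid over all Lipschitz floors if and only if maximum thrust is at least the initial weight.

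## Nomenclature

| Symbol | Meaning |
|---|---|
| $A$ | largest thrust acceleration, $\rho_2/m_{\rm dry}$ |
| $e_1$ | upward unit vector |
| $F$ | fuel used |
| $f$ | acceleration from forces other than thrust |
| $h,\ L$ | floor and its Lipschitz constant |
| $k$ | throttle ratio, $\rho_2/\rho_1$ |
| $m,\ m_{\rm wet},\ m_{\rm dry}$ | current, initial, and dry mass |
| $Q,\ q$ | set of landing sites, landing point |
| $r=(r_1,\bar r)$ | position (vertical and horizontal parts) |
| $T=(T_1,\bar T)$ | thrust (vertical and horizontal parts) |
| $t_f,\ \bar t$ | flight time and its bound $(m_{\rm wet}-m_{\rm dry})/(\alpha\rho_1)$ |
| $\alpha$ | mass flow per unit thrust |
| $\Gamma$ | relaxed thrust magnitude |
| $\rho_1,\ \rho_2$ | lower and upper thrust limits |
| $\Sigma$ | total slack |
| $\varphi$ | fuel fraction, $1-m_{\rm dry}/m_{\rm wet}$ |

## I. Introduction

Valuable landing sites often lie among crater rims, cliffs, and hills. A lander diverting toward such a site must clear the surrounding ground, and if fuel is short it should come down as near to the site as it can. The guidance problem is nonconvex, because a running engine cannot be throttled to zero. Blackmore, Açıkmeşe, and Scharf [1] addressed it with the thrust relaxation of Açıkmeşe and Ploen [2]. Their guarantee needs an exactly optimal relaxed trajectory with at most one intermediate contact with a circular glide-slope cone.

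Lossless convexification has since been extended to general linear systems with isolated contacts [3], to nonlinear dynamics [4], and to thrust pointing constraints [5]. Harris and Açıkmeşe [6,7] allow linear or quadratic state constraints to stay active on intervals, under controllability-type conditions. The tutorial [8] surveys this theory and applies it to landing. Leparoux, Hérissé, and Jean [9] derive the form of the optimal thrust with an active glide slope, and rely on the earlier convexification results for existence. Fixed-time and discrete-time linear problems are treated in [10,11]. To our knowledge, this literature does not cover persistent contact with nonconvex terrain, and it does not bound the violation of a suboptimal trajectory by its excess fuel.

This paper proves three results for the model of Sec. III, which has a Lipschitz floor, a Lipschitz $C^1$ force field, and no pointing or speed limit.

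1. Every feasible relaxed trajectory can be made to obey the nonconvex constraint at no cost in landing error, time, or fuel. With this added step, the algorithm of [1] is valid for every vehicle and every floor.
2. Under any one of Conditions 1–3 in Sec. IV, excess fuel is at least a constant times the squared slack, so the added step is unnecessary at an optimum. Condition 1 always holds in the setting of [1].
3. The square cannot be replaced by a lower power. In uniform gravity, and for $\varphi(k-\tfrac12)<1$, the added step is unnecessary over all floors precisely when $\rho_2\ge m_{\rm wet}g$.

The main obstacle to the second result is the mass. Fuel saved early makes the lander heavier later, and the heavier lander may be unable to fly the rest of the path. We therefore build a nearby descent that ends with more mass, and then use the unused thrust to cross over to it while gaining altitude. No costates appear, so the pattern of contacts plays no role.

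Two ingredients come from other fields. The scalar fact behind Lemma 2, that a second-order inclusion has a bang–bang solution on one side of a given solution with the same end data, is due to Cerf and Mariconda [12]. Its two-switch form goes back to Markov's moment problem [13]. Rescaling time to gain actuator margin, as in Lemma 5, is familiar from robotics [14].

Section II recalls the theorem of [1], and Sec. III poses the general problem. Section IV contains the algorithm and the main theorem, Sec. V the sharpness results, and Sec. VI the conclusions. Two technical proofs are in the Appendix.

## II. Review of Minimum-Landing-Error Guidance

The target is the origin. In [1] the lander obeys

$$\ddot r=-ge_1+T/m,\qquad \dot m=-\alpha\|T\|,\qquad 0<\rho_1\le\|T\|\le\rho_2. \tag{1}$$

It must come to rest at a point $q$ with $q_1=0$ while satisfying

$$r_1\ge\tan\gamma\,\|\bar r-\bar q\|,\qquad 0<\gamma<\pi/2. \tag{2}$$

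We call this the *glide-slope setting*. The relaxation replaces $\|T\|$ in the mass flow and the thrust limits by a variable $\Gamma\ge\|T\|$. The algorithm minimizes first the landing error and then the fuel.

Theorem 1 of [1] states that the algorithm returns a trajectory whenever the nonconvex problem has a solution. If that trajectory gives equality in Eq. (2) for at most one $t\in(0,t_f)$, then it solves the nonconvex problem and uses the least fuel among all solutions. The proofs below do not rely on this theorem.

## III. Problem Statement over General Terrain

The following assumptions hold throughout.

**Vehicle.** We have $\alpha>0$, $0<\rho_1\le\rho_2$, and $0<m_{\rm dry}<m_{\rm wet}$.

**Forces.** The function $f(r,v,m)$ is $C^1$ for $m>0$. For $m\in[m_{\rm dry},m_{\rm wet}]$,

$$\|f(r,v,m)-f(r',v',m)\|\le K(\|r-r'\|+\|v-v'\|).$$

Inverse-square gravity, planetary rotation, and quadratic drag are covered once they are cut off outside the reachable region. *Uniform gravity* means $f\equiv-ge_1$ with $g>0$.

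**Terrain.** The set $Q\subset\mathbb R^3$ is closed, and the lander does not start at rest on it. The floor $h:Q\times\mathbb R^2\to\mathbb R$ is continuous, and is $L$-Lipschitz in its second argument. Set $X_q=\{r:r_1\ge h(q,\bar r)\}$. For example, $h(q,\cdot)$ may be the maximum of an elevation map and a glide-slope cone at $q$.

A *relaxed trajectory* consists of a flight time $t_f$, measurable controls $(T,\Gamma)$, and states satisfying

$$\ddot r=f(r,\dot r,m)+T/m,\qquad \dot m=-\alpha\Gamma, \tag{3}$$

$$\|T\|\le\Gamma,\qquad \rho_1\le\Gamma\le\rho_2, \tag{4}$$

$$r(0)=r_0,\qquad \dot r(0)=\dot r_0,\qquad m(0)=m_{\rm wet}, \tag{5}$$

$$q:=r(t_f)\in Q,\quad \dot r(t_f)=0,\quad m(t_f)\ge m_{\rm dry},\quad r(t)\in X_q\ \text{ for all }t. \tag{6}$$

Relations involving controls hold almost everywhere. The fuel and the slack are

$$F=m_{\rm wet}-m(t_f),\qquad \Sigma=\int_0^{t_f}(\Gamma-\|T\|)\,dt.$$

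The slack bounds the $L^1$ violation of $\|T\|\ge\rho_1$. A relaxed trajectory is *exact* if $\Sigma=0$. The exact trajectories are the feasible trajectories of the nonconvex model.

**Problem 1 (nonconvex minimum landing error).** Minimize $\|r(t_f)\|$ over exact trajectories.

## IV. Guidance Algorithm over General Terrain

### A. Algorithm Description

**Problem 2 (relaxed minimum landing error).** Minimize $\|r(t_f)\|$ over relaxed trajectories.

**Problem 3 (relaxed minimum fuel).** Minimize $F$ over relaxed trajectories with $\|r(t_f)\|\le D$. Denote the minimum by $F^*(D)$.

**Problem 4 (maximum mean altitude).** Given a relaxed trajectory, maximize $\int_0^{t_f}r_1\,dt$ over relaxed trajectories with the same $t_f$, $\Gamma$, and $q$.

**Algorithm 1.**

1. Solve Problem 2 and let $D$ be its value. If it is infeasible, report this and stop.
2. Solve Problem 3.
3. Lift the resulting trajectory and return it. In uniform gravity, use Eq. (7) below with $[a,b]=[0,t_f]$. Otherwise solve Problem 4.

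In the glide-slope setting, steps 1 and 2 are the algorithm of [1].

### B. Analytic Convexification Results

The distance between two trajectories is the difference in flight time plus the uniform distance between the states $(r,\dot r,m)$, each held constant after landing. Local minimality refers to this distance. Constants, including those in $O(\cdot)$, depend only on the data of Sec. III and the initial state.

**Lemma 1.** The relaxed trajectories form a compact set. Hence Problems 2–4 have optimal solutions whenever they are feasible.

*Proof:* We have $t_f\le\bar t$, and Gronwall's inequality bounds the states and their derivatives. Extend the controls to $[0,\bar t]$ by $(0,\rho_1)$. Any sequence then has a subsequence along which the flight times converge, the states converge uniformly, and the controls converge weak-*. Equation (3) is affine in the controls, Eq. (4) defines a closed convex set, and Eqs. (5) and (6) are closed conditions. The limit is therefore a relaxed trajectory. The costs in Problems 2–4 are continuous and their extra constraints are closed. □

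When relaxed trajectories exist, let $m^*$ be their largest final mass. Every flight time is positive, so $m^*<m_{\rm wet}$.

**Lemma 2.** In uniform gravity, take any relaxed trajectory and any $[a,b]\subset[0,t_f]$. There are $t_1\le t_2$ in $[a,b]$ such that replacing the vertical thrust on $[a,b]$ by

$$\tilde T_1=\begin{cases}-\sqrt{\Gamma^2-\|\bar T\|^2},&t\in[t_1,t_2],\\[2pt] +\sqrt{\Gamma^2-\|\bar T\|^2},&\text{otherwise},\end{cases} \tag{7}$$

gives a relaxed trajectory with $\|\tilde T\|=\Gamma$ on $[a,b]$. The ground track and mass are unchanged, the state is unchanged outside $(a,b)$, and $0\le\tilde r_1-r_1\le A(b-a)^2/4$.

*Proof:* Put $U=\sqrt{\Gamma^2-\|\bar T\|^2}/m$ and $\omega=(U-T_1/m)/2$, so that $0\le\omega\le U$. The change $\xi$ in altitude has zero data at $a$ and satisfies $\ddot\xi=2(\omega-U\mathbf 1_{[t_1,t_2]})$. Thus $\xi(b)=\dot\xi(b)=0$ exactly when

$$\int_{t_1}^{t_2}U\,dt=\int_a^b\omega\,dt,\qquad \int_{t_1}^{t_2}tU\,dt=\int_a^b t\omega\,dt. \tag{8}$$

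Let $M=\int_a^b\omega$ and $N=\int_a^bU$, and let $t(x)$ be the first time at which $\int_a^tU=x$. For $0\le x\le N-M$, the choice $t_1=t(x)$, $t_2=t(x+M)$ satisfies the first equation. The left side of the second is then $\int_x^{x+M}t(y)\,dy$, which is continuous and nondecreasing in $x$.

At $x=0$, the left side minus the right side equals $\int_a^b(t-t_2)(U\mathbf 1_{[t_1,t_2]}-\omega)\,dt\le0$. At $x=N-M$, it equals $\int_a^b(t-t_1)(U\mathbf 1_{[t_1,t_2]}-\omega)\,dt\ge0$. Some $x$ therefore solves Eq. (8), and bisection locates it.

The function $\xi$ is convex on $[a,t_1]$ and on $[t_2,b]$, with zero value and slope at $a$ and $b$. It is thus nonnegative on those intervals. It is concave between them, so it is nonnegative throughout and the floor is respected. The upper bound follows by integrating $|\ddot\xi|\le2A$ from the nearer endpoint. □

For general forces, the explicit formula is replaced by a steering result. An *arc* is a solution of Eqs. (3) and (4) on a compact interval, with mass in $[m_{\rm dry},m_{\rm wet}]$. Its unused acceleration is $w=(\Gamma-\|T\|)/m\in[0,A]$. Put $\ell=\sqrt{1+L^2}$, and fix $\tau>0$ with

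$$\kappa:=K\tau(1+\tau)\le\frac1{32\ell}.$$

**Lemma 3.** Take an arc on $[a,b]$ with $b-a\le\tau$ and $\int_a^bw\,dt\ge s>0$. Let $H\in\mathbb R$ and $d_r,d_v\in\mathbb R^3$ satisfy

$$0<H\le\frac{s^2}{8A},\qquad \|d_r\|+2\tau\|d_v\|\le\frac H{4\ell}. \tag{9}$$

Then there is an arc with the same $\Gamma$ and $m$ and with position $r+\xi$, where

$$\xi(a)=\dot\xi(a)=0,\quad \xi(b)=He_1+d_r,\quad \dot\xi(b)=d_v,\quad \xi_1\ge L\|\bar\xi\|\ \text{ on }[a,b].$$

Its thrust differs from $T$ by at most $8AH\rho_2/s^2$. The same holds with the roles of $a$ and $b$ exchanged.

The proof is in Appendix A. The inequality $\xi_1\ge L\|\bar\xi\|$ ensures that the new arc lies in $X_q$ whenever the old one does.

**Lemma 4.** Every optimal solution of Problem 4 is exact.

*Proof:* Otherwise there are $a<t_0<b$ with $b-a\le\tau$ such that $w$ has positive integral over both $[a,t_0]$ and $[t_0,b]$. Apply Lemma 3 forward on the first interval and backward on the second, with $d_r=d_v=0$ and the same small $H$. The two arcs join at $t_0$. The resulting trajectory is feasible for Problem 4, is nowhere lower, and is higher near $t_0$. This contradicts optimality. □

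We next give conditions under which slack costs fuel. Let $W$ and $B$ satisfy

$$m\left\|f-\tfrac12(\partial_vf)v\right\|\le W,\qquad m^2\|\partial_mf\|\le B$$

along all relaxed trajectories. In uniform gravity take $W=m_{\rm wet}g$ and $B=0$. Suppose, more generally, that the forces are gravity and an aerodynamic force homogeneous of degree two in $v$. Then Euler's identity shows that $W$ need only bound the weight and $B$ the aerodynamic force. Define

$$\beta=W/\rho_2,\qquad \chi=\varphi\left(\tfrac12+\beta(k-1)\right).$$

**Condition 1 (star-shaped corridor, any vehicle).** Gravity is uniform. Each $X_q$ lies in the half-space $r_1\ge q_1$ and contains the segment from $q$ to each of its points.

**Condition 2 (any floor).** Gravity is uniform, $\beta\le1$, and $\chi<1$.

**Condition 3 (any floor, general forces).** $\chi\,(1+B/\rho_1)<1-\beta$.

**Lemma 5.** Under any one of Conditions 1–3, there are constants $\delta,\varepsilon_0>0$ with the following property. For every relaxed trajectory and every $\varepsilon\in(0,\varepsilon_0]$, there are $\theta$ with $|\theta-1|\le\varepsilon$ and a solution $(\hat r,\hat m,\hat T,\hat\Gamma)$ of Eqs. (3) and (4) on $[0,\theta t_f]$ such that:

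1. It stays in $X_q$ and ends at rest at $q$ with mass $m(t_f)+\delta\varepsilon$.
2. Its state and controls at time $\theta t$ differ from the given ones at time $t$ by $O(\varepsilon)$.

The proof is in Appendix B. This comparison solution need not satisfy the initial conditions. The next lemma uses the slack to reach it.

**Lemma 6.** Under any one of Conditions 1–3, there is a constant $c>0$ with the following property. For every relaxed trajectory with $\Sigma>0$, some relaxed trajectory has the same landing point and uses at most $F-c\Sigma^2$ fuel. There are also arbitrarily close relaxed trajectories with the same landing point and less fuel.

*Proof:* Cut $[0,t_f]$ into $n=\lceil2\bar t/\tau\rceil$ equal parts, and put

$$s=\frac1{4n}\int_0^{t_f}w\,dt\ \ge\ \frac{\Sigma}{4n\,m_{\rm wet}}.$$

One part $[a,b]$ contains a time $t_0$ such that $w$ has integral at least $2s$ over both $[a,t_0]$ and $[t_0,b]$. Both intervals have length at least $2s/A$, and $b-a\le\tau/2$.

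Let $0<\varepsilon\le c_1s^2$, where $c_1$ is a small constant. Since $s\le A\bar t$, we can choose $c_1$ so that $\varepsilon\le\min(\varepsilon_0,1)$ and each $O(\varepsilon)$ term below is as small a fraction of $s$, or of $s^2$, as required.

Take the comparison solution of Lemma 5. We have $\hat m(\theta t)=m(t)+O(\varepsilon)$ and $\dot m\le-\alpha\rho_1$. Hence there is $t_1\in(a,b)$ with

$$\hat m(\theta t_1)=m(t_0),\qquad t_1-t_0=O(\varepsilon).$$

The states are uniformly Lipschitz in time, so

$$d_r:=\hat r(\theta t_1)-r(t_0)=O(\varepsilon),\qquad d_v:=\dot{\hat r}(\theta t_1)-\dot r(t_0)=O(\varepsilon).$$

On $[\theta t_1,\theta b]$ the comparison solution is an arc of duration at most $\tau$. Its unused acceleration has integral at least $2s-O(\varepsilon)\ge s$.

Set $H=C\varepsilon$, with the constant $C$ large enough for the second inequality in Eq. (9). The first inequality holds for small $c_1$. Apply Lemma 3 forward to the given trajectory on $[a,t_0]$, with offsets $d_r,d_v$. Apply it backward to the comparison solution on $[\theta t_1,\theta b]$, with the same $H$ and zero offsets. The first new arc ends, and the second begins, at the state

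$$\left(\hat r(\theta t_1)+He_1,\ \dot{\hat r}(\theta t_1),\ m(t_0)\right).$$

The dynamics are autonomous, so we may follow the given trajectory until $a$, then the two new arcs, and then the rest of the comparison solution. This relaxed trajectory lands at $q$ and saves $\delta\varepsilon$ fuel.

Taking $\varepsilon=c_1s^2$ proves the first claim. For the second, let $\varepsilon\to0$ with $s$ fixed. The time shifts and the thrust corrections of Lemma 3 tend to zero, so the states converge uniformly by Gronwall's inequality. □

These lemmas combine into the main result.

**Theorem 1.** Under the assumptions of Sec. III, Algorithm 1 reports infeasibility if and only if Problem 1 is infeasible. Otherwise the following hold, whatever the number and duration of contacts with the floor.

1. The algorithm returns an optimal solution of Problem 1 that uses the least fuel among all optimal solutions. Moreover, step 3 turns *any* relaxed trajectory into an exact one with the same landing point, flight time, and mass history.
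2. Suppose that one of Conditions 1–3 holds. Then there is a constant $c>0$ such that, for every $D$, every feasible trajectory of Problem 3 satisfies

$$F-F^*(D)\ \ge\ c\left(\int_0^{t_f}(\Gamma-\|T\|)\,dt\right)^2. \tag{10}$$

In case 2, every local minimizer of Problem 3 is exact, and step 3 may be omitted.

*Proof:* The claim about step 3 follows from Lemmas 1, 2, and 4. Exact trajectories are also relaxed, so the two classes attain the same pairs $(q,F)$. This proves the feasibility statement. By Lemma 1, steps 1 and 2 attain the least landing error and then the least fuel over these pairs. Step 3 preserves the pair, which proves part 1. Part 2 follows from Lemma 6, because keeping the landing point keeps feasibility for Problem 3. □

**Corollary 1.** Theorem 1 of [1] holds for the algorithm of [1] without its hypothesis on contacts. Equation (10) also holds throughout the glide-slope setting.

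*Proof:* The cone in Eq. (2) satisfies Condition 1. □

*Remark 1.* Part 1 applies to the output of a solver that stops early or uses a suboptimal flight time, provided that Eqs. (3–6) hold in continuous time. It also shows that Problems 1 and 2 have equal values for each fixed $t_f$. If only landing error matters, step 2 can be dropped, so that in uniform gravity one optimization and one scalar bisection suffice. In that setting, applying Lemma 2 on each cell of a grid of step $\Delta t$ preserves every nodal state and adds at most $A\Delta t^2/4$ of altitude.

*Remark 2.* Equation (7) can switch the thrust abruptly and direct it downward. Both are allowed in the model of [1], but no claim is made under pointing or rate limits. The theorem also concerns only the thrust nonconvexity. The mass dynamics, the free flight time, and any nonconvex floor or nonlinear force remain in Problems 2 and 3. This is why the statement about local minimizers is useful.

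## V. Analytic Examples

### A. Sharpness of the Exponent

**Proposition 1.** In the glide-slope setting, let $\rho_1>m_{\rm wet}g$, $r_0=y_0e_1$, and $\dot r_0=0$, with $y_0>0$ small. Then Eq. (10) with $D=0$ fails for every $c>0$ if the exponent 2 is replaced by a smaller positive number.

*Proof:* With $\Gamma=\rho_1$, free fall followed by constant deceleration reaches the target in time $O(\sqrt{y_0})$. Hence $F^*(0)<m_{\rm wet}-m_{\rm dry}$.

Take an optimal trajectory, delete its horizontal thrust, and apply Lemma 2 on $[0,t_f]$. This gives an optimal vertical trajectory with altitude $y$, whose thrust points down on $[t_1,t_2]$ and up elsewhere. Upward thrust gives $\ddot y>0$. Since the lander descends and stops with $y\ge0$, we have $t_1<t_2<t_f$. Strict convexity on the outer intervals and concavity on the middle one show that $y>0$ on $[0,t_f)$.

Keep $\Gamma$, but set $T=0$ on $[t_2-\varepsilon,t_2+\varepsilon']$. Choose $\varepsilon'=O(\varepsilon)$ so that $\Gamma/m$ has equal integrals on the two sides of $t_2$. The altitude changes by a function $\xi$ that rises from $0$ to some $\eta=O(\varepsilon^2)$ and then stays constant. For small $\varepsilon$, the function $z=y+\xi-\eta$ is nonnegative. It starts at rest at $y_0-\eta$ and ends at rest at $0$.

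Put $\theta=\sqrt{y_0/(y_0-\eta)}$. At time $\theta t$, assign the altitude $\theta^2z(t)$ and the relaxed magnitude $\Gamma(t)$. The acceleration is unchanged and the mass is no larger, so Eq. (4) holds. The fuel used is $\theta F^*(0)=F^*(0)+O(\varepsilon^2)$, which is available for small $\varepsilon$. The result is thus a relaxed trajectory with excess fuel $O(\varepsilon^2)$ and slack at least $\rho_1\varepsilon$. □

### B. The Thrust-to-Weight Threshold

**Theorem 2.** Let gravity be uniform. If $\rho_2<m_{\rm wet}g$, there are a Lipschitz floor and an initial state for which step 2 has an optimal solution with $T=0$ on an interval.

Consequently, suppose that $\varphi(k-\tfrac12)<1$. Then all optimal solutions of step 2 are exact, for all terrain data and initial states allowed in Sec. III, if and only if $\rho_2\ge m_{\rm wet}g$.

*Proof:* If $\rho_2\ge m_{\rm wet}g$ and $\varphi(k-\frac12)<1$, then Condition 2 holds and Theorem 1 applies. It remains to prove the first statement.

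Choose $\max(m_{\rm dry},\rho_2/g)\le m_f<m_b<m_{\rm wet}$, and define

$$V(s)=\frac1\alpha\ln\left(1+\frac{\alpha\rho_2s}{m_f}\right),\qquad s^*=\frac{m_b-m_f}{\alpha\rho_2},\qquad \nu_1=\frac{V(s^*)}{gs^*}.$$

Since $V(s^*)<\rho_2s^*/m_f\le gs^*$, we have $0<\nu_1<1$. Let $\nu=(\nu_1,\nu_2,0)$ be a unit vector with $\nu_2>0$.

Build a trajectory backward from rest at the origin with mass $m_f$, writing $s$ for the time to go. Use $T=\rho_2\nu$ and $\Gamma=\rho_2$ for $s\le s^*$. Then use $T=0$ and $\Gamma=\rho_1$ until the mass reaches $m_{\rm wet}$, and take the state reached as the initial state.

Along this trajectory, $dr_2/ds=\nu_2V(\min(s,s^*))$ is at least a positive multiple of $s$, while $|dr_1/ds|\le(A+g)s$. The path is therefore the graph $r_1=R(r_2)$ of a Lipschitz function. Extend $R$ by constants, and take $Q=\{0\}$ and $h(0,\bar r)=R(r_2)$. Let $r^\circ$ be the position at $s=s^*$.

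The function $V(s)-\nu_1gs$ is strictly concave and vanishes at $0$ and $s^*$. Hence

$$\max_{s\ge0}\int_0^s\left(V(s')-\nu_1gs'\right)ds'=\nu^Tr^\circ.$$

Suppose that a relaxed trajectory lands with mass $m'>m_f$. Along it, for $s>0$,

$$\frac{d}{ds}\nu^Tr\le\frac1\alpha\ln\frac m{m'}-\nu_1gs\le\frac1\alpha\ln\left(1+\frac{\alpha\rho_2s}{m'}\right)-\nu_1gs<V(s)-\nu_1gs.$$

Thus $\nu^Tr<\nu^Tr^\circ$ for all $s>0$. But this trajectory must cross the plane $r_2=r_2^\circ$. There the floor forces $r_1\ge r_1^\circ$, and so $\nu^Tr\ge\nu^Tr^\circ$, a contradiction. The constructed trajectory is therefore optimal. □

Some condition is thus needed in part 2 of Theorem 1, although part 1 still applies to this example.

### C. The Mars Lander

The vehicle in [1] has $m_{\rm wet}=1905$ kg, $m_{\rm dry}=1505$ kg, $\rho_1=4972$ N, and $\rho_2=13260$ N, with $g=3.7114$ m/s². These give

$$\varphi\approx0.210,\qquad k\approx2.667,\qquad \beta\approx0.533,\qquad \chi\approx0.292.$$

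Condition 2 holds, so all of Theorem 1 applies to this lander over every Lipschitz floor. If a quadratic aerodynamic force is added, Condition 3 holds provided that this force is at most 2.9 kN along all relaxed trajectories.

## VI. Conclusions

For a point-mass lander above a Lipschitz floor, in a Lipschitz $C^1$ force field and without pointing or speed limits, the thrust relaxation adds no new combination of landing point, flight time, and fuel. Under any of Conditions 1–3, one of which covers the whole glide-slope setting, slack costs fuel at least quadratically, and this exponent is best possible. In uniform gravity, an initial thrust-to-weight ratio of one is the exact threshold for all fuel minimizers to be exact over all floors, provided that $\varphi(k-\frac12)<1$. Whether that proviso can be removed is left open.

## Appendix: Proofs of the Technical Lemmas

### A. Proof of Lemma 3

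*Two scalar profiles.* Scale $w$ down so that $\int_a^bw=s$, and choose $t_m$ with $\int_a^{t_m}w=s/2$. Let $p_0$ and $\psi_0$ have zero value and slope at $a$, with

$$(\ddot p_0,\ddot\psi_0)=(w,\ 2w/s)\ \text{ on }[a,t_m],\qquad (\ddot p_0,\ddot\psi_0)=(-w,\ 0)\ \text{ on }(t_m,b].$$

The function $\dot p_0$ is nonnegative and $A$-Lipschitz. It vanishes at both ends and has maximum $s/2$. Hence $P:=p_0(b)$ satisfies

$$s^2/(4A)\le P\le s\tau/2.$$

Put $p=p_0/P$. We have $0\le\dot\psi_0\le1$, $\dot\psi_0(b)=1$, and $\psi_0(b)\le\tau$. On $[a,t_m]$, $\psi_0=(2P/s)p\le\tau p$. On $[t_m,b]$, the function $\tau p-\psi_0$ is concave and nonnegative at both ends. Thus $0\le\psi_0\le\tau p$ throughout.

With $\psi=\psi_0-\psi_0(b)p$, we obtain

$$(p,\dot p)(b)=(1,0),\quad (\psi,\dot\psi)(b)=(0,1),\quad |\ddot p|\le\frac wP,\quad |\ddot\psi|\le\frac{\tau w}P. \tag{A1}$$

The last bound holds because $2/s$ and $\psi_0(b)/P$ both lie in $[0,\tau/P]$.

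*A fixed point.* For absolutely continuous $\xi$ with $\xi(a)=0$, let $\|\xi\|_*$ be the least $N$ such that $\int_a^t\|\dot\xi\|\le Np(t)$ for all $t\in[a,b]$. The functions of finite norm form a Banach space, and $\|\xi(t)\|\le\|\xi\|_*p(t)$. Since $p$ and $\psi_0$ are nondecreasing, $\|p\|_*=1$ and $\|\psi\|_*\le2\tau$.

Given $\xi$, let $\zeta$ have zero value and slope at $a$ and satisfy

$$\ddot\zeta=f(r+\xi,\dot r+\dot\xi,m)-f(r,\dot r,m).$$

Define

$$\Phi(\xi)=p\,[He_1+d_r-\zeta(b)]+\psi\,[d_v-\dot\zeta(b)]+\zeta.$$

If two inputs differ by $N$ in norm, their functions $\dot\zeta$ differ at time $t$ by at most $K(1+\tau)Np(t)$. Their values of $\zeta(b)$, of $\tau\dot\zeta(b)$, and of $\zeta$ in the norm $\|\cdot\|_*$ therefore each differ by at most $\kappa N$. So $\Phi$ is a contraction with constant $4\kappa\le1/(8\ell)$.

By Eq. (9), $\|\Phi(0)-Hpe_1\|_*\le H/(4\ell)$. The fixed point $\xi$ thus satisfies

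$$\|\xi\|_*\le\tfrac87\cdot\tfrac54H\le2H,\qquad \|\xi-Hpe_1\|_*\le\frac H{4\ell}+\frac{2H}{8\ell}=\frac H{2\ell}.$$

The Cauchy–Schwarz inequality gives

$$\xi_1-L\|\bar\xi\|\ge Hp-\ell\,\|\xi-Hpe_1\|\ge Hp/2\ge0.$$

The end conditions follow from Eq. (A1).

*The thrust bound.* The path $r+\xi$ solves Eq. (3) with thrust $T+mu$, where

$$u=\ddot p\,[He_1+d_r-\zeta(b)]+\ddot\psi\,[d_v-\dot\zeta(b)].$$

By Eqs. (9) and (A1),

$$\|u\|\le\frac wP\left(H+\frac H4+4\kappa H\right)\le\frac{2Hw}P\le\frac{8AH}{s^2}\,w\le w.$$

This gives $\|T+mu\|\le\Gamma$ and the stated bound on the change in thrust. The argument treats $m(t)$ as a given function and uses only the Lipschitz bound on $f$, so it also applies in reversed time. □

### B. Proof of Lemma 5

Write $m_f=m(t_f)$ and $J(t)=\alpha\int_t^{t_f}(\rho_2-\Gamma)\,dt'$. Since $\rho_2\le k\Gamma$,

$$0\le J\le(k-1)(m-m_f). \tag{A2}$$

In each case below we choose constants $\sigma\in[-1,1]$, $\lambda\in[0,1]$, and $\delta>0$. We also choose a function $z$ with $z(t_f)=\dot z(t_f)=0$ and with $\ddot z$ bounded by a constant. Set $\theta=1+\sigma\varepsilon$, and define

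$$\hat r(\theta t)=r(t)+\varepsilon z(t),\qquad \hat\Gamma(\theta t)=\Gamma(t)+\varepsilon\lambda(\rho_2-\Gamma(t)),$$

$$\hat m(\theta t)=m_f+\delta\varepsilon+\alpha\theta\int_t^{t_f}\hat\Gamma(\theta t')\,dt'.$$

Let Eq. (3) define $\hat T$. From now on, hatted quantities are evaluated at $\theta t$ and the others at $t$. For $\varepsilon\le1$ we have $\rho_1\le\hat\Gamma\le\rho_2$. Also,

$$\hat m=m(1+\varepsilon\mu)+O(\varepsilon^2),\qquad\text{where}\quad m\mu:=\delta+\sigma(m-m_f)+\lambda J. \tag{A3}$$

The terminal conditions and the $O(\varepsilon)$ estimates are immediate. It remains to check that $\hat r\in X_q$ and $\|\hat T\|\le\hat\Gamma$. By Lemma 1 and the continuity of the derivatives of $f$, all remainders below are uniform over times and relaxed trajectories. For the thrust bound, it therefore suffices to show that $\hat\Gamma-\|\hat T\|\ge c_2\varepsilon+o(\varepsilon)$ for a constant $c_2>0$.

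*Condition 1.* We first note that $\rho_2>m^*g$. Otherwise a trajectory with final mass $m^*$ would have $\ddot r_1<0$ before landing. It would then lie below altitude $q_1$, contrary to the condition.

Take

$$\sigma=-1,\qquad \lambda=\min\left\{\frac1{2k},\ \frac{\rho_1}{2gm_{\rm wet}}\right\},\qquad z=-(2+\lambda)(r-q).$$

For small $\varepsilon$, the point $\hat r$ lies on the segment from $q$ to $r$, and hence in $X_q$. The new acceleration is $(1-\lambda\varepsilon)\ddot r+O(\varepsilon^2)$, so

$$\hat T=[1+\varepsilon(\mu-\lambda)]T+\varepsilon\lambda mg\,e_1+O(\varepsilon^2),$$

$$\hat\Gamma-\|\hat T\|\ge\varepsilon\,[\lambda(\rho_2-mg)-\mu\Gamma]+O(\varepsilon^2).$$

Equations (A2) and (A3) give $m\mu\le\delta-(m-m_f)/2$. The last bracket is therefore at least

$$\lambda(\rho_2-m_fg)+(m-m_f)\left(\frac\Gamma{2m}-\lambda g\right)-\delta A\ \ge\ \lambda(\rho_2-m^*g)-\delta A.$$

This is positive for small $\delta$.

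*Conditions 2 and 3.* In both cases take $\sigma=\frac12$ and $\lambda=\beta$. Since $(m-m_f)/m\le\varphi$, Eqs. (A2) and (A3) give

$$0\le\mu\le\chi+\delta/m_{\rm dry}. \tag{A4}$$

Under Condition 3, take $z=0$, so that the path is unchanged. The new velocity is $\dot r/\theta$ and the new acceleration is $\ddot r/\theta^2$. Expanding Eq. (3) gives

$$\hat T=[1+\varepsilon(\mu-1)]T-\varepsilon m\left(f-\tfrac12(\partial_vf)\dot r\right)-\varepsilon\mu m^2\partial_mf+o(\varepsilon).$$

Using $W=\beta\rho_2$, we obtain

$$\hat\Gamma-\|\hat T\|\ge\varepsilon\,\Gamma\,[1-\beta-\mu(1+B/\rho_1)]+o(\varepsilon).$$

By Eq. (A4) and Condition 3, the bracket exceeds a positive constant when $\delta$ is small.

Under Condition 2, we also raise the path. For a small constant $\eta>0$, define $G(t)$ by

$$m(G+\eta)=\beta(\rho_2-\Gamma)+(1-\mu)\Gamma. \tag{A5}$$

Since $\chi<1$, Eq. (A4) gives $G\ge0$ when $\delta$ and $\eta$ are small. Take $z=\xi e_1$, where $\ddot\xi=G-g$ and $\xi(t_f)=\dot\xi(t_f)=0$. Then

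$$\hat T=[1+\varepsilon(\mu-1)]T+\varepsilon mG\,e_1+O(\varepsilon^2),\qquad \hat\Gamma-\|\hat T\|\ge\varepsilon m\eta+O(\varepsilon^2).$$

Only $\xi\ge0$ remains to be shown. Differentiating the definition of $\mu$ in Eq. (A3) and using Eq. (A5) gives $\alpha(G+\eta)=-\dot\mu-\dot m/(2m)$. Integration from $t$ to $t_f$ yields

$$-\alpha\dot\xi=\frac{(m-m_f)/2+\beta J}{m}-\delta\,\frac{m-m_f}{m\,m_f}+\frac12\ln\frac m{m_f}-\alpha(g+\eta)(t_f-t).$$

We bound the last two terms using

$$\frac12\ln\frac m{m_f}\ge\frac{m-m_f}{m+m_f},\qquad \alpha(t_f-t)\le\frac{m-m_f}{\rho_1},$$

and, because $\beta\le1$,

$$\alpha g(t_f-t)=\frac{\beta(J+m-m_f)}{m_{\rm wet}}\le\frac{\beta J}m+\frac{m-m_f}{m_{\rm wet}}.$$

Together with $m\le m_{\rm wet}$ and $m_f\le m^*$, these give

$$-\alpha\dot\xi\ge(m-m_f)\left[\frac1{m_{\rm wet}+m^*}-\frac1{2m_{\rm wet}}-\frac\delta{m_{\rm dry}^2}-\frac\eta{\rho_1}\right].$$

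Since $m^*<m_{\rm wet}$, the bracket is positive for small $\delta$ and $\eta$. Thus $\xi$ is nonincreasing and ends at zero. Hence $\xi\ge0$ and $\hat r\in X_q$. □
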